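# Almost Prompt Work Stealing: Priorities Without a Master

Claude

*Autonomous unpublished manuscript*

## Abstract

Languages for responsive parallelism bound the response time of a thread by $W/P+S$. Here $P$ is the number of processors, $W$ is the competing work at priorities not below the thread's own, and $S$ is the length of its critical path. The bound is proved for *prompt* schedules, which always run the most urgent ready work on the whole machine. Finding that work seems to require global knowledge.

In this paper, we show that almost the same bound can be met without such knowledge. Processors pair up at random, and the one with less urgent work steals every second task that outranks its own. In a synchronous model, $O(\varepsilon^{-2}\log(2/\varepsilon))$ pairings per step give each thread of an inversion-free computation expected response time at most $(1+\varepsilon)(W/P+S)+O(\varepsilon\log P)$, for any number of priorities. A synchronization shared by $d$ threads counts as $1+\log_2 d$ steps of $S$. We also bound the scheduler's own cost on a shared-memory machine, assuming bounded contention at the program's synchronizations. With $k$ priorities, the factor on ordinary work remains $1+\varepsilon$. A factor $O_\varepsilon(\log k\log\log k)$ applies to the span and additive terms, priority changes, shared synchronizations, and work already waiting when the thread starts.

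## 1 Introduction

The work-span model of parallel programs rests on two theorems.

- Any *greedy* schedule completes a program of work $W$ and span $S$ in $W/P+S$ steps. This tells the programmer what to expect.
- *Randomized work stealing* achieves the same bound up to constant factors, although no processor sees the state of the machine [7, 8]. This shows that the expectation can be met.

Muller, Acar and Harper [1] extended the first theorem to interactive programs whose threads carry partially ordered priorities. Their type system excludes priority inversions. They prove that, for a well-typed program, every prompt schedule gives every thread $a$ a response time

$$T(a)\le W(a)/P+S(a), \tag{1}$$

where $W(a)$ includes no work of lower priority than $a$.

The second theorem has had no comparable extension. The scheduler in [1] is decentralized but has no proven bound. Later work identifies the obstacle as the need for global information, and approximates promptness with a master that divides the processors among priority levels [3, 6].

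There are real difficulties here. Promptness is a global property, and we will show that maintaining it exactly takes $\Omega(\log P)$ pairwise exchanges per step. Bound (1) is also demanding, since it speaks of every thread separately. Classical work stealing can miss it by a factor of $\Omega(P)$ even with one priority.

In this paper, we give a stealing rule that nearly attains (1) with a constant number of random exchanges per step. For every $\varepsilon\in(0,1]$, each thread satisfies

$$T(a)\le(1+\varepsilon)\big(W(a)/P+\widehat S(a)\big)+\varepsilon\lg(P/\delta)$$

with probability at least $1-\delta$, where $\lg=\log_2$. The quantity $\widehat S(a)$ equals $S(a)$ if no thread is synced on twice. Otherwise it includes a logarithmic charge for waking many waiters. The number of exchanges depends only on $\varepsilon$. The computation may react to the scheduler's past choices, and the bound holds however long the system has been running.

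We make the following contributions.

- A decentralized scheduler in which low-priority tasks affect high-priority tasks only by creating them (Section 3).
- The response-time bound above, for all well-formed DAGs and hence for the DAGs of well-typed programs (Section 4).
- Lower bounds on exact promptness and on stealing a bounded number of tasks at a time (Section 5).
- A data structure that performs an exchange in worst-case time $O(\log k)$, however many tasks move, and a bound that includes scheduling time when contention at the program's syncs is bounded (Section 6).

All results assume synchronous processors, as in [1]. Our constants are large, and we make no experimental claims.

## 2 Overview

Consider the email client of [1], with alerts (A) above sorting (S) above background compression (C). Each processor keeps its ready tasks in a *pile*, ordered by priority. Suppose that an idle thief finds a pile containing all three kinds of task. What should it take?

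**Three rules that fail.** If it takes one task, a large pile drains sequentially. If it takes half of the most urgent level, a stream of alerts can keep the sorting tasks from ever spreading. If it takes the upper or lower half of the whole pile, the sorting tasks may all stay together. Whether they do depends on the number of compression tasks, so the runtime has introduced a priority inversion of its own.

**Alternate stealing.** Our thief considers the tasks that outrank its own best task, and takes every second one. It need not be idle.

| | before | after |
|---|---|---|
| victim | A₁ S₁ S₂ S₃ S₄ C₁ C₂ | A₁ S₂ S₄ C₁ C₂ |
| thief | C₃ | S₁ S₃ C₃ |

For every priority threshold above the thief's best task, this halves the victim's tasks above the threshold. We can therefore analyze one threshold and ignore everything below it.

**Burial.** Stealing by busy processors can also do harm. A sorting task that was about to run may be buried under stolen alerts, so exchanges can increase imbalance. However, burial is likely only when many processors have spare tasks. In that case idle processors find work quickly, and the machine soon fills with work that (1) already pays for. Our potential is the *product* of the imbalance and the fraction of idle processors. The growth of the first factor from burial is cancelled by the decay of the second.

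**Cost.** Every second element of an array is again an array, with twice the stride. Applying this observation lazily over a tree of priorities lets us split a pile without visiting its tasks.

## 3 The Scheduler

### 3.1 Prioritized DAGs

We use the cost model of [1]. A computation is a finite DAG of unit-time vertices, partitioned into nonempty paths called *threads*. Each thread has a priority from a partial order. A *spawn edge* leads from a vertex to the first vertex of the thread it creates. A *join edge* leads from the last vertex of a thread to a vertex that *syncs* on that thread. There is one initial thread, and each vertex performs at most one spawn or sync.

Let $a$ be a thread with priority $\rho$, first vertex $s$ and last vertex $t$. It is *active* from the moment $s$ is ready until $t$ has been executed. The length of this period is $T(a)$. A *competitor* of $a$ is a vertex that is neither a proper ancestor of $s$ nor a proper descendant of $t$. We use four measures.

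- $W(a)$ is the number of competitors whose priority is not below $\rho$.
- $S(a)$ is the largest number of vertices on a path of competitors ending at $t$.
- $I(a)$, the *interference*, is the number of vertices of priority not below $\rho$ that are executed while $a$ is active. These are competitors, so $I(a)\le W(a)$.
- $\widehat S(a)$ is defined like $S(a)$, except that a sync on thread $b$ has weight $1+\lfloor\lg d\rfloor$. Here $d$ is the number of syncs on $b$ whose priority is not below $\rho$.

A DAG is *well-formed* if, for every thread $a$, each ancestor of $t$ that is not an ancestor of $s$ has priority at least $\rho$. A schedule is *prompt* if at each step it repeatedly assigns a ready vertex of maximal priority until it runs out of processors or ready vertices. Section 4 of [1] shows that closed, well-typed programs produce well-formed DAGs, and that prompt schedules of well-formed DAGs satisfy (1).

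We allow an adversary to build the DAG during execution, knowing all past random choices but no future ones. It must name the thread under study by the time that thread becomes active. The four measures are then random variables.

### 3.2 Piles, Exchanges and Rounds

As in the runtime of [1], we extend the partial order to a total order. This gives the priorities distinct *ranks* in $\{1,\dots,k\}$, with larger ranks more urgent. We first describe the scheduler for abstract ranked *tasks*. Assume $P\ge2$.

Each processor has a pile, which is a sequence of tasks in nonincreasing order of rank. The *top* of a pile is its highest rank, or $0$ if it is empty. *Insert* places a task after the others of its rank. *Remove* takes the last task of the highest rank.

An **exchange** has two parts.

1. Each processor independently, with probability $1/2$, calls a uniformly random other processor, and otherwise listens. A listener that receives exactly one call is *paired* with the caller.
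2. In each pair with different tops, the processor with the lower top is the thief. Let $v_1,v_2,\dots$ be the other processor's tasks whose rank exceeds the thief's top, in order. The tasks $v_2,v_4,\dots$ move to the front of the thief's pile.

A **round** consists of $m$ exchanges followed by a *work phase*. In the work phase, each processor with a nonempty pile removes and executes a task. Each processor then inserts at most five new tasks, chosen by the adversary, into its own pile. If it executed a task, the new tasks are that task's *successors*.

Two given processors are paired with probability

$$\frac1{2(P-1)}\Big(1-\frac1{2(P-1)}\Big)^{P-2}=\frac pP,\qquad\text{where }\tfrac14\le p\le1. \tag{2}$$

The analysis uses only (2) and the independence of each pairing from the past.

Given a rank $r$, call a task *high* if its rank is at least $r$, and *low* otherwise.

**Lemma 1 (Isolation).** *Suppose two runs have the same pairings, start with the same sequences of high tasks, and insert the same high tasks in the same order at the same processors and rounds. Then they execute each high task on the same processor in the same round.*

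*Proof.* The high tasks form a prefix of each pile, so it suffices to show that these prefixes evolve autonomously. If both prefixes in a pair are nonempty, they determine both tops and every task that moves. If only one is nonempty, all of it outranks the thief's top, whatever that top is, so its even positions move. If both are empty, they stay empty. Finally, a processor removes from its prefix whenever the prefix is nonempty. ∎

### 3.3 Running a DAG

To run a DAG, we use vertices as tasks, starting with the first vertex of the initial thread. A processor *releases* a vertex by inserting it into its pile. On executing a vertex, it releases the next vertex of the thread and the first vertex of any spawned thread.

The exception is a sync on an unfinished thread $b$. This vertex is put in a separate pile of *waiters* belonging to $b$. When $b$ finishes, its processor *wakes* that pile. To wake a nonempty pile, remove a vertex, attach the rest of the pile to it, and release it. When this vertex is executed, the attached pile is split into its odd and even positions, and both parts are woken. Events within a work phase are ordered arbitrarily. Each vertex releases at most three others.

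**Lemma 2.** *Let $a$ be a thread of rank $r$ in a well-formed DAG, and let its first vertex become ready in round $\tau_0$. There are high vertices $v_1,\dots,v_\ell=t$ with $\ell\le\widehat S(a)$, such that $v_1$ is in a processor's pile at the end of round $\tau_0$ and each $v_i$ releases $v_{i+1}$.*

*Proof.* Let $u$ be $t$ or an ancestor of $t$, unexecuted at the end of round $\tau_0$. Then $u$ is not a proper ancestor of $s$. So it is a competitor, and it is high by well-formedness. We show by induction over the DAG that a sequence of the required kind ends at $u$, with length at most the weight of some path of competitors ending at $u$.

Either $u$ is released by a parent, or it is released through a sequence of fellow waiters, the first of which is released by a parent of $u$. Each fellow waiter has rank at least that of $u$, and passes on a pile with at most half as many high vertices as the pile it came from. There are therefore at most $\lfloor\lg d\rfloor$ of them, and they are paid for by the weight of $u$.

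Trace these releases backward from $u$. If we meet a vertex released by the end of round $\tau_0$, we start the sequence there. Otherwise we reach a parent of $u$ executed after round $\tau_0$, and apply the inductive hypothesis to it. ∎

## 4 Response Time

Fix $\varepsilon\in(0,1]$, put $\eta=\varepsilon/4$, and choose $m$ so that

$$\eta^2m/32\ \ge\ 6+2\ln m. \tag{3}$$

Some $m=O(\varepsilon^{-2}\log(2/\varepsilon))$ satisfies this. The argument has three steps.

1. Lemma 4 shows that a potential contracts in every exchange as long as an $\eta$ fraction of the processors have no high task.
2. Lemma 5 turns this into an exponential penalty on rounds that neither fill the machine nor advance a chosen sequence of tasks.
3. Theorem 1 takes a union bound over sequences, and Theorem 2 applies it to threads.

### 4.1 A Potential for One Threshold

Fix a rank $r$. Let $x_i$ be the number of high tasks at processor $i$, and let $y_i=\max(x_i-1,0)$ be its *excess*. The processor is *idle* if $x_i=0$, *busy* if $x_i\ge1$, and *crowded* if $x_i\ge2$. An idle processor may well be running low tasks. Write $\iota$ and $\gamma$ for the fractions of idle and crowded processors, and put

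$$\bar y=\frac1P\sum_i y_i,\qquad M=\frac1P\sum_i y_i^2 .$$

By Cauchy–Schwarz, $\bar y^2\le\gamma M$.

**Lemma 3.** *If two busy processors are paired, both stay busy and the sum of their excesses is unchanged. If a busy processor $i$ is paired with an idle one, both end with excess at most $y_i/2$, and the idle one becomes busy exactly when $i$ was crowded. An exchange never increases $\iota$ or $\bar y$.*

*Proof.* A victim keeps its first task, which gives the first claim. In the second case the new counts are $\lceil x_i/2\rceil$ and $\lfloor x_i/2\rfloor$, and $\lceil x_i/2\rceil-1=\lfloor y_i/2\rfloor$. The last claim follows from these two cases. ∎

We follow a sequence of tasks using a *tag*. A tag is specified in advance by a high task in the initial state and a sequence $j_1,j_2,\dots$ in $\{1,\dots,5\}$. When the $i$th task to carry the tag is executed, the tag passes to its $j_i$th successor. If that successor is missing or low, the tag is dropped.

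Let $z$ be the excess of the processor holding the tag, or $0$ if the tag has been dropped. Define

$$\varphi=\sqrt{z^2+8M/\eta},\qquad G=\begin{cases}\iota\varphi&\text{if }\iota\ge\eta,\\0&\text{otherwise.}\end{cases}$$

**Lemma 4.** *From any state, the values after one exchange satisfy*

$$\mathbb E[M']\le M+\bar y^2,\qquad \mathbb E[z']\le z+\bar y,\qquad \mathbb E[G']\le(1-\eta/32)\,G.$$

*Proof.* Define

$$\tilde M=M-\frac1{2P}\sum_{i\text{ paired with an idle processor}}y_i^2+\frac2P\sum_{\text{pairs }\{i,j\}}y_iy_j .$$

Let $\tilde z$ be $z/2$ if the holder of the tag is paired with an idle processor, $z+y_j$ if it is paired with a busy processor $j$, and $z$ otherwise. Let $\tilde\varphi=\sqrt{\tilde z^2+8\tilde M/\eta}$. Lemma 3 gives $M'\le\tilde M$ and $z'\le\tilde z$. We also have $\tilde M\ge M/2$ and $\tilde z\ge z/2$. Hence

$$\varphi'\le\tilde\varphi\qquad\text{and}\qquad\tilde\varphi\ge\varphi/2. \tag{4}$$

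By (2), a busy processor is paired with an idle one with probability $p\iota$. Therefore

$$\mathbb E[\tilde M]\le(1-p\iota/2)M+p\bar y^2,\qquad \mathbb E[\tilde z]\le z+p\bar y,$$

which proves the first two claims.

If $\iota<\eta$, then $\iota'<\eta$ and $G'=0$. So assume $\iota\ge\eta$. Using $2z\bar y\le2z\sqrt{\gamma M}\le\gamma z^2+M$, we obtain

$$\mathbb E[\tilde z^2]\le\big(1-\tfrac34p\iota\big)z^2+p(2z\bar y+M)\le\big(1-\tfrac34p\eta+p\gamma\big)z^2+2pM .$$

Also $\mathbb E[\tilde M]\le(1-p\eta/2+p\gamma)M$. Since $2pM=(p\eta/4)(8M/\eta)$, these combine to give

$$\mathbb E[\tilde\varphi^2]\le(1-p\eta/4+p\gamma)\varphi^2 .$$

Jensen's inequality and $\sqrt{1+u}\le1+u/2$ now give

$$\mathbb E[\tilde\varphi]\le(1-p\eta/8+p\gamma/2)\varphi .$$

The term $p\gamma/2$ is the cost of burial. To cancel it, note that each of the $\iota P$ idle processors becomes busy with probability $p\gamma$. Thus $\mathbb E[\iota-\iota']=p\gamma\iota$. By (4), and because $\iota-\iota'\ge0$,

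$$\begin{aligned}
\mathbb E[\iota'\varphi']&\le\iota\,\mathbb E[\tilde\varphi]-\mathbb E[(\iota-\iota')\tilde\varphi]\\
&\le\iota\varphi\,(1-p\eta/8+p\gamma/2)-p\gamma\iota\varphi/2\\
&=(1-p\eta/8)\,\iota\varphi .
\end{aligned}$$

The third claim follows from $G'\le\iota'\varphi'$ and $p\ge1/4$. ∎

### 4.2 Bounding the Delay of a Chain

A superscript $+$ denotes a value after the exchanges of a round and before its work phase. A round is *stalled* for a tag if $\iota^+\ge\eta$ and $\varphi^+\ge1$. Put $F=1+\varphi$ and $A=\eta\,e^{\eta m/32}$. From (3) and $\eta\ln\eta\ge-1/e$, we have

$$A^\eta\ge160m^2. \tag{5}$$

**Lemma 5.** *Fix a tag. Let $B_T$ be the number of stalled rounds among the first $T$, and let $F_T$ be the value of $F$ after them. Then $\mathbb E[F_TA^{B_T}]\le(4m)^TF_0$.*

*Proof.* Consider one round, from any state. Throughout its exchanges, $\bar y$ is at most the initial value of $\sqrt M$. Lemma 4 therefore gives $\mathbb E[M^+]\le(1+m)M$ and $\mathbb E[z^+]\le z+m\sqrt M$. Hence

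$$\mathbb E[\varphi^+]\le\mathbb E[z^+]+\sqrt{8\,\mathbb E[M^+]/\eta}\le\big(1+m+\sqrt{1+m}\big)\varphi\le3m\varphi .$$

The work phase raises each excess by at most $4$, and does not move the tag to another processor. By the triangle inequality, it raises $\varphi$ by at most $4\sqrt{1+8/\eta}\le c$, where $c=12/\sqrt\eta$. Whatever the adversary does, the value of $F$ after the round thus satisfies $F'\le1+c+\varphi^+$. In particular, $\mathbb E[F']\le(1+c+3m)F$.

Let $\chi$ be the indicator that the round is stalled. If $\chi=1$, then $F'\le(2+c)\varphi^+\le(2+c)G^+/\eta$. Lemma 4 gives $\mathbb E[G^+]\le e^{-\eta m/32}\varphi$, so $A\,\mathbb E[F'\chi]\le(2+c)F$. Adding the two estimates,

$$\mathbb E[F'A^\chi]\le(3m+2c+3)F\le4mF,$$

since (3) implies $m\ge192/\eta^2\ge2c+3$. The lemma follows by conditioning on successive rounds. ∎

A *chain* is a sequence of high tasks in which the first is present initially and each of the others is a successor of the one before it.

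**Theorem 1.** *Start from any state with $n\ge1$ high tasks. Let $N=\min(n,P)$ and $0<\delta\le1$, and let $m$ satisfy (3). With probability at least $1-\delta$, the following holds for all chains at once. If a chain has $\ell$ tasks and the last is executed in round $T$, then*

$$T\le(1+\varepsilon)(I/P+\ell)+\varepsilon\lg(N/\delta),$$

*where $I$ is the number of high tasks executed in the first $T$ rounds.*

*Proof.* Fix $T\ge1$ and a tag. Initially $z\le n$ and $M\le n^2$, so $F_0\le1+3n/\sqrt\eta\le mn$. After $T$ rounds at least $n-PT$ high tasks remain, and $\varphi\ge\bar y$. Hence

$$F_T\ge\max(1,\ n/P-T)\ge\frac n{N(T+1)} .$$

Lemma 5 gives $\mathbb E[A^{B_T}]\le mN(T+1)(4m)^T$.

Next we show that at most $N(T+1)5^T$ tags need to be considered. If $n\le P(T+1)$, this holds because $B_T$ depends only on the tag's initial task and first $T$ indices. Otherwise, each of the first $T$ rounds begins with at least $2P$ high tasks. Then $\varphi^+\ge\bar y^+\ge1$ for every tag, so $B_T$ is the same for all tags and one suffices.

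Let $\beta=\eta\,(T+2\lg(N/\delta))$. By Markov's inequality and (5), the probability that some tag has $B_T\ge\beta$ is at most

$$mN^2(T+1)^2(20m)^TA^{-\beta}\le N^2(80m^2)^T(160m^2)^{-T}(\delta/N)^2\le2^{-T}\delta .$$

Summing over $T$, with probability at least $1-\delta$ this happens for no $T$.

Now take a chain ending in round $T$, and the tag that follows it. Each of the first $T$ rounds is of at least one of three kinds.

- If $\iota^+<\eta$, more than $(1-\eta)P$ high tasks are executed.
- If $\varphi^+<1$, then $z^+=0$. The tagged task is the only high task in its pile, so it is executed. This happens at most $\ell$ times.
- Otherwise the round is stalled.

Consequently,

$$T\le\frac I{(1-\eta)P}+\ell+\eta T+2\eta\lg(N/\delta).$$

Solve for $T$, using $(1-\eta)^{-2}\le1+\varepsilon$ and $2\eta/(1-\eta)\le\varepsilon$. ∎

### 4.3 Bounding Response Time

**Theorem 2.** *Run a well-formed DAG with $m$ exchanges per round, where $m$ satisfies (3), and measure time in rounds. For every thread $a$ and every $0<\delta\le1$, with probability at least $1-\delta$,*

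$$T(a)\le(1+\varepsilon)\left(\frac{I(a)}P+\widehat S(a)\right)+\varepsilon\lg\frac{\min(n(a),P)}\delta .$$

*Here $n(a)$ is the number of vertices, of priority not below that of $a$, that are ready when $a$ becomes active. The bound holds conditionally on any history up to that moment. In particular, for a fixed DAG,*

$$\mathbb E[T(a)]\le(1+\varepsilon)\big(W(a)/P+\widehat S(a)\big)+\varepsilon(\lg P+2).$$

*Proof.* Let $r$ be the rank of $a$. No high vertex has priority below that of $a$. Apply Theorem 1, starting from the state in which $a$ becomes active, to the chain given by Lemma 2. For the expectation, use $I(a)\le W(a)$ and integrate the tail bound. ∎

The theorem uses the interference that actually occurs. It therefore remains useful for a long-running server, where $W(a)$ can include most of the server's history. A handler that starts when all other ready work has lower priority has $n(a)=1$, and pays no $\lg P$ term.

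## 5 Limits of Decentralized Scheduling

Theorem 1 needs its logarithmic term. If one pile initially holds $P$ tasks and the others are empty, the number of nonempty piles at most doubles in each exchange. Some task then waits $\Omega((\log P)/m)$ rounds. We now show that two other features of our result are needed as well: it relaxes promptness, and it moves tasks in bulk.

**Proposition 1.** *Suppose that only the processor executing a vertex learns what that vertex does, and that processors communicate only along $m$ matchings per round, chosen independently of the computation. If the schedule is always prompt, then $m\ge\frac12\lg P$.*

*Proof.* Use one priority and fix all random choices. Consider a work phase with exactly $P$ ready threads, so that each processor runs one. Let $C_i$ be the set of processors that can hear from $i$, directly or indirectly, before the next work phase. Each $C_i$ has at most $2^m$ members, and each processor belongs to at most $2^m$ of these sets. If $4^m<P$, some $C_j$ is therefore disjoint from $C_1$.

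If all threads continue, every processor works in the next round. If instead the thread on $j$ ends, the processors outside $C_j$ still work, so some processor in $C_j$ does not. If the thread on processor $1$ also spawns, that processor sees no difference. It stays idle although $P$ vertices are ready, contradicting promptness. ∎

Call a scheduler *$b$-bounded* if it has the following properties.

- It leaves each released vertex with the processor that released it.
- Each processor with a nonempty pile executes one of its vertices in every round.
- Each transfer goes to a processor holding no vertex of the transferred priority.
- At most $b\ge1$ vertices are transferred out of a pile in a round.

Classical work stealing, with one steal served per deque per step, is $1$-bounded.

**Proposition 2.** *Suppose a $b$-bounded scheduler is running a single-priority computation and holds one ready thread on each of $P\ge3$ processors. The adversary can continue the computation so that some thread $a$ has $T(a)=\Omega(P/b)\cdot(W(a)/P+S(a))$.*

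*Proof.* Let $L$ be a sufficiently large multiple of $P$. For $L$ rounds, the threads on processors $2,\dots,P$ simply continue. Call a vertex executed by processor $1$ in this period *loose* until it or one of its descendants ends a thread. Each vertex executed there spawns a thread and continues, unless it has $L/P$ loose proper ancestors, in which case it ends its thread.

Each ending removes $L/P$ vertices from the loose set, so there are at most $P$ endings. The pile never empties, no transfer is possible, and processor $1$ accumulates at least $L-2P$ threads. Each of these will end at its next vertex.

Now the threads on processors $3,\dots,P$ end. The thread on processor $2$ syncs on them and on the threads that ended during the $L$ rounds, and then spawns $a$. It is always alone in its pile, so this takes $O(P)$ rounds. At least $L/2$ of the accumulated threads are then still on processor $1$. Thread $a$ syncs on all of them through a balanced tree of helper threads, so $T(a)\ge L/(2b+2)$.

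The work done on processors $2,\dots,P$ during the $L$ rounds consists of ancestors of $a$, so $W(a)=O(L)$. Among the vertices executed on processor $1$ in that period, only loose ones are competitors, and a path contains at most $L/P$ of them. Thus $S(a)=L/P+O(\log L)=O(L/P)$ for large $L$. ∎

## 6 Implementation

So far, scheduling has taken no time. We now charge for it on $P$ synchronous word-RAM processors with shared memory and concurrent reads. A call carries $O(1)$ words, and succeeds or fails in constant time. Allocating an uninitialized block takes constant time, and we do not charge for reclaiming memory. The unit cost of a vertex includes a constant number of local list operations, and the recording or release of a sole waiter.

We assume *bounded sync contention*: in any round, only $O(1)$ processors update the waiters of any one thread. This holds, for example, if each thread is synced on $O(1)$ times. Testing whether a thread has finished is only a read. We take $k\ge4$ without loss of generality.

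### 6.1 Representing Piles

**Lemma 6.** *Piles can be represented so that top, insert, remove and the transfer in an exchange each take $O(\log k)$ time in the worst case.*

*Proof.* For a sequence $Z$ and $0\le o<d$, the *selection* $Z[o,d]$ is the subsequence at positions $o,o+d,o+2d,\dots$, counting from zero. Selections compose:

$$Z[o,d][o',d']=Z[o+do',\,dd'].$$

*Bags.* The tasks of one rank form a *bag*, stored in a growing array that is copied incrementally. A bag has integers $0\le u\le n\le C$ and arrays $U,V$, each given by an address and a stride. Element $i$ is in $U[i]$ for $i<u$, and in $V[i]$ for $u\le i<n$. The bag owns the cells $U[0..u)$ and $V[0..C)$, and maintains

$$u\le C-n+2. \tag{6}$$

To pop, return element $n-1$, decrement $n$, and set $u:=\min(u,n)$.

To push, first check whether $n=C$. If so, copy the at most two elements of $U$ into $V$, set $U:=V$ and $u:=n$, and allocate a new $V$ with $C:=2n+1$. In either case, write the new task to $V[n]$ and increment $n$. If $u>0$, also copy element $u-1$ into $V$ and decrement $u$. Both operations take constant time and preserve (6).

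To select, adjust the addresses and strides, and replace $u,n,C$ by $f(u),f(n),f(C)$, where $f(x)=\lceil(x-o)/d\rceil$. This takes constant time. It preserves (6), because

$$f(u)-\big(f(C)-f(n)\big)\le\frac{u+d-1}d-\frac{C-n-d+1}d\le2 .$$

The selections $[0,2]$ and $[1,2]$ own disjoint cells, including their spare capacity. They can therefore be used independently.

*Trees.* A pile is a balanced binary tree of fixed shape, with leaves for ranks $k,\dots,0$ from left to right. Nodes are immutable and may be shared. A *view* is a node with a pending selection, or is empty. A leaf stores the description of a bag. An internal node stores two views, represents their concatenation, and records its length. A pile is a view of a root.

The length of a view is computable in constant time. A view with selection $[o,d]$, of a node with children $Z_1,Z_2$, can be *opened* in constant time into

$$Z_1[o,d]\qquad\text{and}\qquad Z_2[(o-|Z_1|)\bmod d,\ d].$$

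To find the top, descend into the first nonempty child at each level. To insert or remove, open the path to the appropriate leaf, apply the accumulated selection to its bag, push or pop, and rebuild the path with new nodes.

For a transfer, open the path to the thief's top rank in both piles. The $O(\log k)$ views to the left of this path contain exactly the tasks of higher rank, and the thief's are empty. Scan the victim's views from the left. If $Z$ is preceded by $q$ tasks, the victim keeps $Z[q\bmod2,2]$, and the thief receives $Z[(q+1)\bmod2,2]$ in the same place. Then rebuild both paths.

Because selections compose, the bag obtained at a leaf is the one that applying every selection eagerly would have produced. Live bags thus own disjoint cells, and sharing is safe.

Finally, strides fit in $O(1)$ words. A stride that selects two or more positions is smaller than the length of the underlying sequence. If at most one position is selected, we store only that position, and we copy a one-task bag to fresh storage before updating it. ∎

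The same structure holds waiters, since splitting their pile is a transfer to an empty pile. A round therefore has a fixed worst-case length of $O(m\log k)$. Rounds can be timed by a common clock, with no barrier.

### 6.2 Amortizing the Overhead

To avoid paying $O(m\log k)$ for every vertex, we make the tasks larger. Let $h=\lceil8/\varepsilon\rceil$, and choose $m$ as in Section 4 for accuracy $1/h$. Let $\lambda=\Theta(m\log k)$ be an integer bound on the scheduling time in a round, and put $Q=h\lambda$.

A task is now a *bundle*, a first-in first-out queue of ready vertices of one priority. We store it as a doubly linked list with a pointer to its middle. A vertex is *costly* if it releases a vertex of another priority, or operates on the waiters of a thread that has had more than one.

Executing a bundle is called a *slice*. A slice runs vertices from the head of the queue, and appends the vertices released by those that are not costly. It stops as soon as one of the following applies, checked in this order.

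1. A costly vertex has run, or the queue has reached length $2hQ$. The queue is *cut* in half, and the nonempty halves are inserted. Each vertex released by a costly vertex is inserted as a bundle of its own.
2. The queue is empty.
3. The slice has run $Q$ vertices. The queue is inserted again.

A slice inserts at most five bundles, so Theorem 1 applies. A round takes $Q+\lambda=(1+1/h)Q$ time.

Call an edge *slow* if its endpoints have different priorities, or if it enters a sync on a thread that is synced on more than once. Every costly vertex is incident to a slow edge. Let $X(a)$ be the number of vertices counted by $I(a)$ that are incident to a slow edge or are ready when $a$ becomes active.

**Theorem 3.** *On the machine above, run a well-formed DAG with at most $k$ priorities and bounded sync contention. Measure time in machine steps, including scheduling. For every thread $a$, with probability at least $1-\delta$,*

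$$T(a)\le(1+\varepsilon)\frac{I(a)}P+O_\varepsilon(\log k\,\log\log k)\left(\frac{X(a)}P+\widehat S(a)+\lg\frac P\delta\right).$$

*Proof.* Write $I$ and $X$ for $I(a)$ and $X(a)$, and use the rank of $a$ as the threshold. Let $a$ become active in round $\tau_0$ and finish in round $\tau_1$. We may assume $\tau_1>\tau_0$.

*Number of slices.* Consider the high slices strictly between these two rounds. At most $I/Q$ of them stop by rule 3. Every other slice ends a *line*, meaning a maximal sequence of slices linked by rule 3. A line with a slice in this period has one of three origins.

- Its bundle was present at the end of round $\tau_0$. At most $5P$ bundles were inserted in that round. For any other, the head vertex was ready when $a$ became active. There are thus at most $X+5P$ such *old* lines.
- It began as a vertex released by a costly vertex. If the costly vertex is high, charge the line to it. Otherwise the released vertex is itself incident to a slow edge. There are at most $4X$ such lines.
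- It began at a cut. Each cut begins at most two lines.

At most $X$ cuts follow costly vertices. A line that is not old starts with at most $hQ$ vertices, and grows by at most one for each vertex it runs. It must therefore run $hQ$ vertices before being cut for its length. Hence there are at most $I/(hQ)+O(X+P)$ cuts. Including round $\tau_1$, the number of high slices is

$$J\le(1+2/h)\,I/Q+O(X+P).$$

*Length of the chain.* Let a vertex $v$ be at position $i\ge1$ in a bundle of length $L$, and put $\Lambda=L+2i\le6hQ$. Running a vertex ahead of $v$ lowers $\Lambda$ by at least one. A slice that stops by rule 3 without running $v$ therefore lowers $\Lambda$ by at least $Q$. A cut does not increase $i$, and reduces $L\ge\Lambda/3$ to at most $(L+1)/2$. Together with the vertex run just before it, the cut multiplies $\Lambda$ by at most $5/6$.

So $v$ runs within $O(h+\log(hQ))$ slices of the bundles containing it. The proof of Lemma 2 does not depend on how vertices are grouped into tasks. Its sequence of vertices therefore yields a chain of

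$$\ell=O\big((h+\log(hQ))\,\widehat S(a)\big)$$

bundles, ending in round $\tau_1$.

*Total time.* Theorem 1 gives $\tau_1-\tau_0\le(1+1/h)(J/P+\ell)+\lg(P/\delta)$ with probability at least $1-\delta$. Moreover, $T(a)\le(\tau_1-\tau_0+1)(1+1/h)Q$. The resulting coefficient of $I/P$ is

$$(1+1/h)^2(1+2/h)\le e^{4/h}\le1+\varepsilon .$$

The other terms have coefficient $O(Q(h+\log(hQ)))=O_\varepsilon(\log k\log\log k)$. ∎

## 7 Related Work

**Responsive parallelism.** Prompt schedules were introduced for two priorities in [2] and extended to partial orders in [1]. Later work adds state [3], fairness [4] and richer synchronization [5]. The response-time theorems in these papers concern schedules obeying a global principle. Periodic contact with a random partner is already part of the runtime of [1], which sends work at one arbitrarily chosen priority. The closest result in purpose is that of Singer et al. [6], who prove response-time bounds for a scheduler in which a master periodically assigns processors to priority levels. Ours has no master and never decides how many processors a level should get.

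**Work stealing and load balancing.** The classical analyses [7, 8] bound the completion time of a whole computation. Stealing half of a queue is studied in [9]. Quadratic potentials have been used for random matchings [10] and for work stealing [11], and our $M$ comes from that tradition. What is different here is that exchanges can increase $M$, and that one sequence of tasks must be followed through the system. Paying for scheduling once per fixed amount of work is the idea behind heartbeat scheduling [12].

**Distributed priority scheduling.** Karp and Zhang [13] place tasks in random local priority queues and bound the total time of branch-and-bound search. MultiQueues have guarantees on the rank of removed elements [14]. The Stealing Multi-Queue [15] steals a fixed-size batch when a random queue has a better top element, which is also our condition for stealing. Its analysis assumes that all elements are inserted initially, at random locations. Wimmer et al. [16] let an empty processor steal half of a priority queue, without a guarantee on priorities. None of these works bounds the response time of individual threads in an unfolding DAG.

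**Data structures.** Keeping alternate elements of a sorted list, so as to halve every rank, is familiar from selection with limited storage [17]. Path copying and incremental array doubling are standard. Lemma 6 combines them so that both halves of a split can keep growing in place.

## 8 Conclusion

Exact promptness needs a number of pairwise exchanges per step that grows with the machine, but a constant number gives nearly the same response times. For well-formed DAGs on synchronous processors, alternate stealing attains the prompt bound up to a factor $1+\varepsilon$, a logarithmic additive term, and a logarithmic charge for shared syncs.

Our sufficient value of $m$ exceeds $10^4$ even for $\varepsilon=1$, so the behavior of the rule with only a few exchanges remains to be studied. We also leave open asynchronous processors, fairness, space bounds, and the machine cost of heavily contended syncs.
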